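# Hybrid novelty detection: learning from unlabeled data without losing a discovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual way to detect novelties with a controlled false discovery rate (FDR) is inductive: fix an outlier score, turn it into $p$-values, and apply the Benjamini–Hochberg (BH) procedure. A semi-supervised detector learns from the unlabeled sample where the novelties lie. It can be far more powerful, but it can also miss novelties that the inductive detector finds. We show that the user need not choose. We construct a hybrid that has the same finite-sample FDR guarantee as the inductive procedure and makes at least as many discoveries on every data set. Provided the inductive procedure makes one discovery, the hybrid attains the oracle power asymptotically, for every identifiable novelty distribution. It also finds a cluster from a VC class with the minimax number of novelties, up to a constant. The proviso is necessary in general, and it disappears if the FDR may exceed its level $q$ by $q/n$ when no novelty is present.

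For classical multiple testing with independent uniform null $p$-values, we obtain a procedure that rejects everything BH rejects, at the same level, and has oracle power under the usual monotone alternatives.

## 1 Introduction

A novelty detector must tell nominal patterns from novel ones after seeing labeled examples of the first kind only. The data are a nominal sample $x_1,\dots,x_m$ from a distribution $P_0$ and an unlabeled test sample $x_{m+1},\dots,x_{m+n}$. In the *contamination model*, the test points are i.i.d. from
$$P_X=(1-\pi)P_0+\pi P_1,$$
where the proportion $\pi$ and the distribution $P_1$ of the novelties are unknown.

An *inductive* detector ranks the test points by an outlier score chosen in advance. A *semi-supervised* detector learns its rejection region by comparing the two samples. Blanchard et al. [2009] showed that the second approach adapts to any $P_1$. Yet each approach fails where the other works. One gross outlier is easy for the first and gives the second nothing to learn from. A cluster of novelties in the bulk of $P_0$ is invisible to the first and easy for the second.

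Blanchard et al. therefore asked, in their Section 5, for a hybrid with the merits of both. Their construction adds a proportion $p_n$ of artificial novelties. If $\varepsilon$ is the estimation error, their regret bounds are of order $\varepsilon/p_n$ for $\pi=0$ and $(\varepsilon+p_n)/\pi$ for $\pi>0$, so both sides pay. In their Section 7.2 they also proposed constraining the FDR in place of the false positive rate, and left the study of that problem open.

We answer the hybrid question under the FDR constraint. Fix a level $q\in(0,1)$ and any score, and let $R_0$ be the output of the inductive procedure. Our hybrid has the following properties.

1. **It loses nothing.** Its FDR is at most $q$ for all sample sizes and arbitrary novelties. One version always contains $R_0$, and another is always at least as large as $R_0$ (Theorem 1).
2. **It learns from few novelties.** It finds a cluster from a class of VC dimension $V$ once there are about $(1+n/m)V\log(m+n)$ novelties (Theorem 2, Corollary 3). No procedure can improve on this order when novelties are rare (Theorem 6).
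3. **It is universally consistent.** The power of the second version tends to that of the best rejection region chosen with knowledge of $P_0$, $P_1$ and $\pi$ (Theorem 4).

Properties 2 and 3 hold on the event $R_0\ne\emptyset$, and this restriction is in general unavoidable (Proposition 5). It can be lifted by allowing an FDR of $q+\delta$ in the single case where no novelty is present. The optimal price is then an additive term of order $\log(1/\delta)$ in the number of novelties (Theorem 6).

Section 2 discusses earlier work. Section 3 defines the hybrid and proves FDR control, and Section 4 studies its power. Section 5 gives the lower bounds, and Section 6 specializes the results to $p$-values. Auxiliary lemmas and the two longer proofs are in the appendix.

## 2 Related work

*Inductive novelty detection with FDR control*: The procedure of Benjamini and Hochberg [1995] remains valid when the $p$-values are computed from a nominal sample [Weinstein et al., 2017, Mary and Roquain, 2022, Bates et al., 2023]. This is our $R_0$. Lee et al. [2025] avoid splitting the nominal sample.

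*Learning the rejection region*: Sun and Cai [2007] identify the oracle region and estimate it, with asymptotic FDR control. Yang et al. [2021] and Marandon et al. [2024] learn a score from the test sample while keeping finite-sample control. The latter method, AdaDetect, also has power guarantees and is the closest to ours. These methods replace the inductive score, and may lose its discoveries. Our hybrid keeps them, and can compete with AdaDetect at the same time (Section 4.1).

*Improvements of BH*: Procedures that estimate $\pi$ [Storey et al., 2004, Benjamini et al., 2006, Gao and Roquain, 2026] often gain power, but can reject less than BH. Solari and Goeman [2017] gave a uniform improvement, which raises the level to $qn/(n-1)$ once BH has made a rejection. Closure arguments give further uniform improvements of FDR procedures [Xu et al., 2025, Goeman, 2026]. These works allow dependence that we do not. To our knowledge, no uniform improvement of BH was known to learn the shape of the rejection region or to reach oracle power.

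*Ideas used here*: The spare budget $q/n$ and the condition $R_0\neq\emptyset$ come from Solari and Goeman [2017]. The supermartingale is that of Storey et al. [2004] and Barber and Candès [2015]. Hiding part of the data while deciding when to stop follows Lei and Fithian [2018]. Our confidence bounds are relative-error versions of Theorem 7 and Proposition 12 of Blanchard et al. [2009], which extend Genovese and Wasserman [2004]. Simultaneous FDR control over several sets appears in Xu et al. [2025]. The new step is to stop BH early, while its supermartingale is still concentrated, and to spend the whole remaining budget on a learned region.

## 3 The hybrid procedure

### 3.1 The inductive procedure

Suppose $n_0$ test points are nominal and $n_1=n-n_0$ are novel, and put $\rho=n_0/n$. We identify a region $A\subset\mathcal X$ with the test points it contains. Let $T(A)=|A|$ be their number, of which $\mathrm{FP}(A)$ are nominal and $\mathrm{TP}(A)$ are novel. The FDR is the expectation of $\mathrm{FDP}(A)=\mathrm{FP}(A)/\max(T(A),1)$.

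Let $s:\mathcal X\to\mathbb R$ be the score, with large values suggesting novelty. We condition on the labels and on the novelties, which are arbitrary, and assume one of the following.

**(A)** The $m+n_0$ nominal points are exchangeable. The score may depend on independent training data and on the unordered pooled sample $\{x_1,\dots,x_{m+n}\}$. The pooled scores have no ties.

**(A$_\infty$)** $P_0$ is known, which we write as $m=\infty$, and the nominal test points are i.i.d. from $P_0$. The score is fixed and has a continuous law under $P_0$.

Ties can be broken with an additional uniform coordinate. Put $\kappa=1+n/m$. We define nested regions $\emptyset=A_0\subset A_1\subset\dots\subset A_J$, and an estimate $N(A)$ of the number of test points that would fall in $A$ if all were nominal.

- Under (A), $J=m+n$, and $A_j$ is the upper level set of $s$ containing $j$ pooled points. We set $N(A)=n(1+C(A))/(m+1)$, where $C(A)$ counts the points $x_1,\dots,x_m$ in $A$.
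- Under (A$_\infty$), $J=\lceil n/q\rceil$, and $A_j=\{x:P_0(s\ge s(x))\le qj/n\}$ for $j\geq1$. We set $N(A)=nP_0(A)$.

In both cases $N$ is monotone and subadditive. Writing $N_j=N(A_j)$, we have $N_0\le\kappa$, $N_j-N_{j-1}\le\kappa$ and $N_J=n$.

Let $\tau$ be the largest $j\ge1$ such that
$$N_j\le q\,T(A_j),\tag{1}$$
with $\tau=0$ if there is none. The inductive procedure returns $R_0=A_\tau$. This is BH applied to the empirical or exact $p$-values of $s$.

### 3.2 Certified regions

The regions we may learn form a countable family $\mathcal B$, with code lengths $\ell(B)\ge0$ satisfying $\sum_{B\ne\emptyset}e^{-\ell(B)}\le1$. We include $\emptyset$, with $\ell(\emptyset)=0$. Under (A$_\infty$) the family and the lengths are fixed. Under (A) they may depend on whatever $s$ may depend on. For a class $\mathcal F$ of VC dimension $V$, Sauer's lemma then lets us take one set for each trace on the pooled sample, with $\ell=V\log(J+1)$.

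Fix $0<\delta\le q/n$ and put
$$\Delta(B)^2=5\kappa\Big(\ell(B)+\log\frac{8(J+1)^2}{\delta}\Big),\qquad \Delta_0=\Delta(\emptyset).$$
A *candidate built on $B$* is a region $U=(B\setminus A_j)\cup A_i$ with $0\le i\le j\le J$. The sets $B$, $B\setminus A_j$, $B\cup A_j$ and $A_j$ are all candidates. By Lemma 8 in the appendix, there is an event $G$ of probability at least $1-\delta$ on which
$$\Big|\sqrt{\mathrm{FP}(U)}-\sqrt{\rho N(U)}\Big|\le\Delta(B)\quad\text{for all }B\in\mathcal B\text{ and all }U\text{ built on }B.\tag{2}$$
Since $\mathrm{FP}\le T$, the following quantities are upper bounds for $\rho$ on $G$, a ratio with zero denominator being infinite:
$$\widehat\rho_j=\min\Big\{1,\ \inf_{B\in\mathcal B}\frac{\big(\sqrt{T(B\setminus A_j)}+\Delta(B)\big)^2}{N(B\setminus A_j)}\Big\},\qquad\widehat\rho=\min_j\widehat\rho_j .$$

It is tempting to replace $R_0$ whenever (2) shows that a larger region has FDP at most $q$. The difficulty is that a small $R_0$ has an FDP that is usually zero and occasionally large. If the replacement tends to occur when that FDP is zero, the FDR rises above $q$. We therefore commit to a replacement before looking inside the extreme region.

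Define the budget
$$q_j=q\big(1-3\Delta_0/\sqrt{N_j}\big)_+ ,$$
with $q_j=0$ if $N_j=0$. Let $\sigma$ be the largest $j\ge1$ at which either (1) holds or
$$\Big(\sqrt{\widehat\rho_j\,N(B\cup A_j)}+\Delta(B)\Big)^2\le q_j\,T(B\setminus A_j)\quad\text{for some }B\in\mathcal B,\tag{3}$$
with $\sigma=0$ if there is none. Thus $\sigma\ge\tau$. A candidate $U$ built on $B$ is *certified* if
$$\Big(\sqrt{\widehat\rho\,N(U)}+\Delta(B)\Big)^2\le q_\sigma T(U).\tag{4}$$

The *menu* $\mathcal M$ consists of the certified candidates, together with $A_\tau$ if $\sigma=\tau$. Let $R^{\max}$ be a member of $\mathcal M$ with the most test points. Let $R^{\rm nest}$ be one with the most test points among those containing $A_\tau$. We call either choice the *relaxed hybrid*. The *strict hybrid* is the same, except that its menu is $\{\emptyset\}$ when $R_0=\emptyset$.

### 3.3 FDR control

Any member of the menu may be chosen after seeing the data.

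**Theorem 1** *Assume (A) or (A$_\infty$), and let $\Phi=\max_{U\in\mathcal M}\mathrm{FDP}(U)$.*

*(a) For every data set, the menu contains a superset of $R_0$. Hence $R^{\rm nest}\supset R_0$ and $|R^{\max}|\ge|R_0|$.*

*(b) If $n_1\ge1$, then $E\Phi\le q$.*

*(c) If $n_1=0$, then $\mathcal M=\{R_0\}$ with probability at least $1-\delta$, and $E\Phi\le q+\delta$.*

*(d) For the strict hybrid, $E\Phi\le q$ in all cases.*

**Proof** (a) This is clear if $\sigma=\tau$. Otherwise (3) holds at $j=\sigma$ for some $B$. Put $U=(B\setminus A_\sigma)\cup A_\tau$. Then $N(U)\le N(B\cup A_\sigma)$, $T(U)\ge T(B\setminus A_\sigma)$ and $\widehat\rho\le\widehat\rho_\sigma$, so $U$ is certified.

(b) Let $W_j=\mathrm{FP}(A_j)/N_j$, with $W_0=0$. Lemma 9 gives $EW_\sigma\le\rho$ and $EW_\tau\le\rho$. We claim that on $G$,
$$\Phi\le qW_\sigma+q\,\frac{n_1-1}{n}.\tag{5}$$
By (1), $\mathrm{FDP}(A_\tau)\le qW_\tau$. This covers the member $A_\tau$ when $\sigma=\tau$.

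Now let $U$ be certified, so that $q_\sigma>0$. By (2) and (4), $\mathrm{FDP}(U)\le q_\sigma$. Applying (2) to $A_\sigma$ gives $W_\sigma\ge\rho-2\Delta_0/\sqrt{N_\sigma}$. Also $\Delta_0/\sqrt{N_\sigma}\ge1/n$. Therefore
$$q_\sigma\le q\Big(1-\frac1n-\frac{2\Delta_0}{\sqrt{N_\sigma}}\Big)\le q\Big(W_\sigma+1-\rho-\frac1n\Big),$$
which proves (5). Since $\Phi\le1$ off $G$, and the right side of (5) is nonnegative,
$$E\Phi\le q\frac{n_0}{n}+q\frac{n_1-1}{n}+\delta=q-\frac qn+\delta\le q .$$

(c) On $G$, a certified region contains a test point and has FDP at most $q<1$. This is impossible without novelties. So nothing is certified, and the proof of (a) shows that $\sigma=\tau$. Finally, $E\,\mathrm{FDP}(R_0)\le qEW_\tau\le q$.

(d) Passing to the strict hybrid cannot increase $\Phi$, so (b) still holds. If $n_1=0$, then $\Phi\le\mathbf 1_{R_0\ne\emptyset}=\mathrm{FDP}(R_0)$. ■

In particular, the relaxed hybrid run at level $qn/(n+1)$ has FDR at most $q$ in all cases.

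## 4 Statistical performance guarantees

The results of this section are stated for the relaxed hybrid. The strict hybrid coincides with it whenever $R_0\ne\emptyset$.

### 4.1 Finite samples

The first guarantee holds for every data set.

**Theorem 2** *Let $B\in\mathcal B$ and $0<\varepsilon<1$, and let $U$ be either $B$ or $B\cup R_0$. If*
$$N(U)\le(1-\varepsilon)\,q\,T(U)\qquad\text{and}\qquad T(U)\ge\frac{648\,\Delta(B)^2}{q\,\varepsilon^3},$$
*then $U$ is certified. Hence $|R^{\max}|\ge T(U)$, and in the second case $|R^{\rm nest}|\ge T(U)$.*

**Proof** Put $\Delta=\Delta(B)$, $t=qT(U)$ and $u=\varepsilon t/8$. Then $u\ge81\Delta^2/\varepsilon^2>\kappa$, and for $0\le v\le t$,
$$(\sqrt v+\Delta)^2\le v+3\Delta\sqrt t\le v+\varepsilon t/8.\tag{6}$$
Let $j$ be the smallest index with $N_j\ge u$. Then $j\ge1$, $N_j\le2u=\varepsilon t/4$ and $q_j\ge q(1-\varepsilon/3)$.

Suppose that $\sigma<j$. Then (1) fails at $j$, so $qT(A_j)<\varepsilon t/4$. Moreover $\tau<j$, so $U\setminus A_j=B\setminus A_j$. It follows that
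$$qT(B\setminus A_j)\ge(1-\varepsilon/4)t,\qquad N(B\cup A_j)\le N(U)+N_j\le(1-3\varepsilon/4)t .$$
By (6) and $\widehat\rho_j\le1$, the left side of (3) is at most $(1-5\varepsilon/8)t$. The right side is at least $(1-7\varepsilon/12)t$. So (3) holds at $j$, a contradiction.

Hence $\sigma\ge j$ and $q_\sigma\ge q(1-\varepsilon/3)$. By (6), the left side of (4) is at most $(1-7\varepsilon/8)t\le q_\sigma T(U)$. ■

The first hypothesis is the BH criterion at level $(1-\varepsilon)q$. Imagine an analyst who tries every score whose level sets lie in $\mathcal F$, and reports the largest BH output at that level. This analyst has no FDR guarantee. Yet $R^{\max}$ makes at least as many discoveries, once their number passes the stated threshold.

Likewise, under (A) we may place in $\mathcal B$ the $J$ level sets of the score learned by AdaDetect, with $\ell=\log J$. Above the threshold, $R^{\max}$ then matches AdaDetect at level $(1-\varepsilon)q$, whatever learning algorithm it uses.

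Call a contamination model an *$\mathcal F$-cluster* if some $B\in\mathcal F$ has $P_1(B)=1$ and $P_0(B)\le q\pi/4$. Let $k=\pi n$ be the expected number of novelties. We say that an output $R$ *succeeds* if $\mathrm{TP}(R)-\mathrm{FP}(R)\ge k/2$.

**Corollary 3** *Let $m<\infty$ and $q\le1/8$, and let $\mathcal B$ be built from a class $\mathcal F$ of VC dimension $V\ge1$. There is an absolute constant $c$ such that, in every $\mathcal F$-cluster with*
$$k\ge\frac cq\Big(1+\frac nm\Big)\Big(V\log(m+n)+\log\frac1\delta\Big),$$
*$R^{\max}$ succeeds with probability at least $1-3\delta$.*

**Proof** Put $x=\log(1/\delta)$. By the tail bound (7) in the appendix, with probability at least $1-2\delta$ we have $\sqrt{n_1}\ge\sqrt k-\sqrt x$ and $\sqrt{C(B)}\le\sqrt{mP_0(B)}+\sqrt x$. For large $c$ this gives
$$T(B)\ge0.9k,\qquad N(B)\le\kappa+\big(\sqrt{qk/4}+\sqrt{\kappa x}\big)^2\le0.45\,qk .$$
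Theorem 2 with $\varepsilon=1/2$ yields $|R^{\max}|\ge0.9k$. On $G$, by (1), (2) and (4), every $R\in\mathcal M$ satisfies $\sqrt{\mathrm{FP}(R)}\le\sqrt{q|R|}+\Delta_0$. For large $c$ we get $\mathrm{FP}(R^{\max})\le|R^{\max}|/5$, so $\mathrm{TP}-\mathrm{FP}\ge0.54k$. ■

### 4.2 Universal consistency

Fix a contamination model with $0<\pi<1$ and $P_X$ nonatomic, on a space whose $\sigma$-field is countably generated. Assume that $P_1$ is *proper*, meaning $\inf_{P_0(D)>0}P_1(D)/P_0(D)=0$. This is the condition of Blanchard et al. [2009] that makes $\pi$ identifiable. The oracle power is
$$\beta^*=\sup\{P_1(A):\ (1-\pi)P_0(A)<qP_X(A)\}.$$
We assume that some region satisfies this constraint.

Let $\mathcal B$ be a fixed countable algebra generating the $\sigma$-field, with length $\log(i(i+1))$ for its $i$-th nonempty member. Take $\delta=q/n$. Let $n\to\infty$, with either $m=\infty$ or $\log(m+n)=o(\min(m,n))$.

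**Theorem 4** *Under these conditions the following hold.*

*(i) Whatever the score, $\mathrm{TP}(R^{\max})/(\pi n)\to\beta^*$ in probability.*

*(ii) The same holds for $R^{\rm nest}$ if $s$ is fixed, $s$ has a continuous law under $P_X$, and $dP_0/dP_X$ is a nonincreasing function of $s$.*

*(iii) Both outputs satisfy $\mathrm{FP}(R)\le q|R|+o_P(n)$. Every procedure with this property, even one that knows the model, has $\mathrm{TP}(R)/(\pi n)\le\beta^*+o_P(1)$.*

The proof is in Appendix A. Some condition on the score is needed in (ii), because a poor score can force $R^{\rm nest}$ to keep a region that the oracle would discard.

## 5 The case $\pi=0$ and the price of a hybrid

Under a false positive rate constraint there is no analogue of Theorem 1. Suppose a detector flags everything that the inductive one flags, and has the same false positive rate at $\pi=0$. Then the two agree almost surely at $\pi=0$, and hence whenever $P_1\ll P_0$.

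Under the FDR constraint, this argument applies only on the event $R_0=\emptyset$. Call the inductive procedure *exact* if its FDR equals $qn_0/n$. It is exact under (A$_\infty$) [Benjamini and Yekutieli, 2001], and under (A) when $q(m+1)/n$ is an integer [Mary and Roquain, 2022, Marandon et al., 2024]. We refer to these as the exact cases.

**Proposition 5** *In the exact cases, let $R$ satisfy $|R|\ge|R_0|$ for all data and have FDR at most $q$ when $\pi=0$. In every contamination model with $P_1\ll P_0$, we have $R=\emptyset$ almost surely on $\{R_0=\emptyset\}$.*

**Proof** At $\pi=0$ the FDR is the probability of making a rejection, so $P(R\ne\emptyset,R_0=\emptyset)\le q-q=0$. The law of the data under contamination is absolutely continuous with respect to their law at $\pi=0$. ■

In these models, Theorem 4 and Proposition 5 determine how far the inductive procedure can be improved. Consider the level-$q$ procedures that never reject fewer points than $R_0$ and satisfy the condition in Theorem 4(iii). Each has power at most $\beta^*\mathbf 1_{R_0\ne\emptyset}+o_P(1)$, and the strict $R^{\max}$ attains this bound.

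We next show that both terms in Corollary 3 are needed. To cover the strict hybrid as well, we replace $b\in\{0,1\}$ test points by a gross outlier, whose score exceeds all others. The outlier does not count toward success.

**Theorem 6** *Let $q\le1/8$ and $\pi\le1/2$, with $V/\pi$ an integer and $k=\pi n\ge\max(V,4)$. Put $c_q=1/(4\log(1+\lceil4/q\rceil))$. There are a fixed score, a class $\mathcal F$ of VC dimension $V$, and a finite family of $\mathcal F$-clusters for which the following hold, for either value of $b$.*

*(i) If some procedure succeeds with probability at least $1/2$ in every model of the family, then*
$$k\ge c_q\Big(1+\frac nm\Big)V\Big(\frac1{96}\log\frac nk-1\Big).$$

*(ii) In the exact cases, suppose a procedure satisfies $|R|\ge|R_0|$ for all data and always has FDR at most $q+\delta$, where $\delta\ge0$. If it succeeds with probability at least $1/2$ in even one model of the family, then*
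$$k\ge c_q\Big(1+\frac nm\Big)\Big(\frac14\log\frac1{\delta+qb/n}-1\Big).$$

The proof is in Appendix A. Fix $q$, and suppose that $n/k$ grows at least like a power of $m+n$. Then (i) matches the first term of Corollary 3, and (ii) with $b=0$ matches the second.

Part (ii) with $b=1$ and $\delta=0$ concerns the strict hybrid. It shows that order $\log n$ novelties are needed even if the location of the cluster is known in advance. So the logarithm in $\Delta_0^2$ cannot be removed.

## 6 Relationship to classical multiple testing

Take $\mathcal X=[0,1]$, $P_0$ uniform and $s(p)=-p$. Let $\mathcal B$ be the algebra generated by the dyadic intervals, and let $\delta=q/n$. Then $R_0$ is the original BH procedure, and the contamination model is the random effects model.

**Corollary 7** *The strict $R^{\rm nest}$ is a nonrandomized procedure with the following properties.*

*(a) For every vector of $p$-values, it rejects every hypothesis that BH rejects at level $q$.*

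*(b) Its FDR is at most $q$ for every $n$, whenever the null $p$-values are i.i.d. uniform and independent of the others.*

*(c) In the random effects model with $0<\pi<1$, suppose $P_1$ has a nonincreasing density $h$ with $h(0+)=\infty$ and $h(1-)=0$. Then its power tends in probability to $\beta^*$.*

**Proof** Parts (a) and (b) follow from Theorem 1. In (c), $P_1$ is proper and Theorem 4(ii) applies. Moreover $P(R_0=\emptyset)\le(1-\pi P_1([0,q/n]))^n\to0$, because $nP_1([0,q/n])\to\infty$. ■

Part (c) covers one-sided Gaussian tests with any fixed positive effect size. For a proper nonatomic alternative of arbitrary shape, the strict $R^{\max}$ still never rejects fewer hypotheses than BH. It has asymptotic oracle power whenever BH rejects anything.

## 7 Conclusions

Under an FDR constraint, the inductive detector can be upgraded to a semi-supervised one without giving up a discovery or changing the level. The upgrade is universally consistent and needs the minimax order of novelties. It requires either one inductive discovery or an excess FDR of $\delta$ at $\pi=0$, and the cost of a small $\delta$ is logarithmic.

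The results have three limits. The constants have not been optimized and are too large for small samples. Computing the menu requires a search over $\mathcal B$. Finally, we need exchangeable or independent nominal points, whereas BH also tolerates positive dependence and conservative $p$-values. We do not know whether the factor $\varepsilon^{-3}$ in Theorem 2 can be lowered to $\varepsilon^{-2}$.

## Appendix A: Proofs

### Lemmas used in the proof of Theorem 1

A binomial or hypergeometric variable $Z$ with mean $\mu$ satisfies $Ee^{tZ}\le\exp(\mu(e^t-1))$ for all real $t$ [Hoeffding, 1963]. Take $e^t=\sqrt{z/\mu}$ in Chernoff's bound and use $\log y\ge1-1/y$. This bounds the tail beyond $z$, on either side of $\mu$, by $\exp(-(\sqrt z-\sqrt\mu)^2)$. Hence
$$P\big(\sqrt Z>\sqrt\mu+\sqrt x\big)\le e^{-x},\qquad P\big(\sqrt Z<\sqrt\mu-\sqrt x\big)\le e^{-x}.\tag{7}$$

Under (A), rank the pooled points by decreasing score. Let $\mathcal G$ be generated by the ranked points, the ranks of the novelties, and the training data. Then $\mathcal B$, $\ell$ and all candidates are $\mathcal G$-measurable. Permuting the nominal points leaves these variables unchanged. By exchangeability, given $\mathcal G$, the ranks of $x_1,\dots,x_m$ form a uniformly random $m$-subset of the $m+n_0$ nominal ranks.

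**Lemma 8** *Inequality (2) holds with probability at least $1-\delta$.*

**Proof** Under (A), condition on $\mathcal G$. Fix $x\geq1$ and a candidate $U$ containing $h$ nominal pooled points. Both $\mathrm{FP}(U)$ and $C(U)$ are hypergeometric, with means $\mu=hn_0/(m+n_0)$ and $hm/(m+n_0)$. By (7), with probability at least $1-4e^{-x}$,
$$\big|\sqrt{\mathrm{FP}(U)}-\sqrt\mu\big|\le\sqrt x,\qquad\big|\sqrt{n_0C(U)/m}-\sqrt\mu\big|\le\sqrt{xn/m}.$$
Also $0\le\rho N(U)-n_0C(U)/m\le n/m$. Combining these bounds,
$$\big|\sqrt{\mathrm{FP}(U)}-\sqrt{\rho N(U)}\big|\le\sqrt x\,\big(1+2\sqrt{n/m}\big)\le\sqrt{5\kappa x}.$$
Under (A$_\infty$), $\mathrm{FP}(U)$ is binomial with mean $\rho N(U)$, and (7) gives the same bound directly.

Now take $x=\ell(B)+\log(8(J+1)^2/\delta)$. At most $(J+1)^2$ candidates are built on each $B$, and $\sum_Be^{-\ell(B)}\le2$. A union bound finishes the proof. ■

**Lemma 9** *$EW_\sigma\le\rho$ and $EW_\tau\le\rho$.*

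**Proof** We let $j$ decrease from $J$ to $0$, starting from $W_J=\rho$.

Under (A), let $\mathcal G_j$ be generated by $\mathcal G$ and, for each rank greater than $j$, the sample to which that point belongs. It determines $v=\mathrm{FP}(A_j)$ and $c=C(A_j)$. If rank $j$ is a novelty, then $W_{j-1}=W_j$. Otherwise rank $j$ is a test point with conditional probability $v/(v+c)$. For $c\ge1$,
$$\frac v{v+c}\cdot\frac{v-1}{1+c}+\frac c{v+c}\cdot\frac vc=\frac v{1+c},$$
so $E[W_{j-1}\mid\mathcal G_j]=W_j$. For $c=0$ we have $W_{j-1}\le W_j$.

Under (A$_\infty$), let $\mathcal G_j$ be generated by the indices and values of the nominal test points outside $A_j$. Given $\mathcal G_j$, the remaining nominal test points are i.i.d. from $P_0(\cdot\mid A_j)$. Thus $E[W_{j-1}\mid\mathcal G_j]=W_j$ for $j\ge2$, and $W_0=0\le W_1$.

In both cases $W$ is a supermartingale as $j$ decreases. The quantities $N_j$, $T(A_j)$, $T(B\setminus A_j)$, $N(B\setminus A_j)$ and $N(B\cup A_j)$ are $\mathcal G_j$-measurable. Hence so are conditions (1) and (3), and $\tau$ and $\sigma$ are stopping times. The claim follows by optional stopping. ■

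### Proof of Theorem 4

Call $A$ *feasible* if $(1-\pi)P_0(A)<qP_X(A)$, and let $a^*$ be the supremum of $P_X(A)$ over feasible sets. For each fixed $A$, we have $T(A)/n\to P_X(A)$ and $N(A)/n\to P_0(A)$ in probability. For each fixed $B\in\mathcal B$, we have $\kappa\le\Delta(B)^2=o(n)$.

*The budget tends to $q$.* Every measurable set can be approximated in $(P_0+P_X)$-measure by members of $\mathcal B$. So we can choose a feasible $B\in\mathcal B$ with $P_X(B)$ as close to $a^*$ as we wish. Choose $r>1-\pi$ with $rP_0(B)<qP_X(B)$. Since $P_1$ is proper, there is a set $D$ with $P_X(D)<rP_0(D)$, and by approximation we may take $D\in\mathcal B$. Choose $\gamma>0$ so small that
$$P_X(D)<r(P_0(D)-2\gamma),\qquad r(P_0(B)+2\gamma)<qP_X(B)-2\gamma.\tag{8}$$

Let $j$ be the smallest index with $N_j\ge\gamma n$. Then $q_j\to q$, and $N_j\le2\gamma n$ for large $n$. The statements that follow hold with probability tending to one.

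Since $N(D\setminus A_j)\ge N(D)-2\gamma n$ and $T(D\setminus A_j)\le T(D)$, the first inequality of (8) gives $\widehat\rho\le\widehat\rho_j\le r$. If (1) fails at $j$, then
$$qT(B\setminus A_j)\ge qT(B)-2\gamma n,\qquad N(B\cup A_j)\le N(B)+2\gamma n,$$
and the second inequality of (8) gives (3). In either case $\sigma\ge j$, so $q_\sigma\to q$.

*The output is large.* Since $rP_0(B)<qP_X(B)$, the set $B$ is certified. As $P_X(B)$ was arbitrarily close to $a^*$,
$$|R^{\max}|\ge a^*n-o_P(n).\tag{9}$$

Under the hypotheses of (ii), let $L$ be an upper level set of $s$ with $P_X(L)=P_X(B)$. Monotonicity of $dP_0/dP_X$ gives $P_0(L)\le P_0(B)$. There is an index $i$ with $T(A_i)\ge T(L)$ and $N_i\le N(L)+1$, so $A_i$ is certified. If $i\ge\tau$, then $A_i$ contains $A_\tau$. If $i<\tau$, then $T(A_\tau)\ge T(A_i)$. Either way $|R^{\rm nest}|\ge T(L)$, and (9) holds for $R^{\rm nest}$ too.

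*The output has power at least $\beta^*$.* On $G$, every $R\in\mathcal M$ satisfies
$$\mathrm{FP}(R)\le(\sqrt{q|R|}+\Delta_0)^2=q|R|+o(n).$$
This is the first claim of (iii).

If $1-\pi<q$, then $a^*=1$, and (9) shows that the power tends to $1=\beta^*$.

Suppose instead that $1-\pi\ge q$. Let $A$ be feasible and let $\eta>0$. As $P_X$ is nonatomic, we can enlarge $A$ continuously toward $\mathcal X$. This produces a feasible $A'\supset A$ with $(1-\pi)P_0(A')\ge(q-\eta)P_X(A')$. Then $\pi P_1(A)\le\pi P_1(A')\le(1-q+\eta)a^*$. Hence $\pi\beta^*\le(1-q)a^*$, and by (9),
$$\mathrm{TP}(R)\ge(1-q)|R|-o_P(n)\ge\pi\beta^*n-o_P(n).$$

*No procedure does better.* This is the usual Lagrangian argument [Sun and Cai, 2007]. Let $w=(1-\pi)\,dP_0/dP_X$. Given the observed points, the labels are independent, and test point $x_i$ is nominal with probability $w(x_i)$. So every procedure has $\mathrm{FP}(R)=\sum_{i\in R}w(x_i)+O_P(\sqrt n)$. If $\mathrm{FP}(R)\le q|R|+o_P(n)$, then for each $\lambda\ge0$,
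$$\mathrm{TP}(R)\le\sum_{i\in R}\big(1-w(x_i)+\lambda(q-w(x_i))\big)+o_P(n)\le n\int\big(1-w+\lambda(q-w)\big)_+dP_X+o_P(n).$$

A feasible set exists, so Slater's condition holds. The infimum of the last integral over $\lambda$ therefore equals
$$\sup\Big\{\int g(1-w)\,dP_X:\ 0\le g\le1,\ \int g(q-w)\,dP_X>0\Big\}.$$
By Lyapunov's convexity theorem for nonatomic measures, we may restrict $g$ to indicators. The supremum is then $\pi\beta^*$. This proves (iii) and completes (i) and (ii). ■

### Proof of Theorem 6

*Construction.* The space consists of the cells $\{i\}\times[0,1]$, $i\in\mathbb N$, and one outlier point. The score is the second coordinate, and the outlier has score $2$. Let $\mathcal F$ consist of the unions of at most $V$ cells.

Let $Q$ be uniform on the first $K$ cells, and put $\theta=V/K$. For each set $S$ of $V$ of these cells, let $P_1$ be uniform on $S$. Put $H=\lceil4/q\rceil$.

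- If $m\ge n$, take $K=HV/\pi$ and $P_0=Q$. Then $\theta=\pi/H$.
- If $m<n$, take $K=V/\pi$ and $P_0=Q(\cdot\mid S^c)$. Then $\theta=\pi$ and $P_X=Q$.

Each model is an $\mathcal F$-cluster with $P_X(S)\le2\pi$. Let $\mathbb P_S$ be the law of the data in this model. Let $\mathbb Q$ be their law when both samples come from $Q$ and all points are nominal. In both laws, $b$ test points are then replaced by the outlier.

In the first case,
$$\mathrm{KL}(\mathbb P_S\|\mathbb Q)\le nP_X(S)\log\frac{P_X(S)}{\theta}\le2k\log(1+H).$$
In the second case, the divergence is $-m\log(1-\pi)\le2km/n$. So in both cases
$$\mathrm{KL}(\mathbb P_S\|\mathbb Q)\le\frac{k}{c_q\kappa}.\tag{10}$$

*Part (i).* Let $\widehat S$ consist of the $V$ cells with the most rejections among the first $K$. It contains at least as many rejections as $S$, hence at least $\mathrm{TP}$. All rejections in $\widehat S\setminus S$ are false. Thus $S\cap\widehat S$ contains at least $\mathrm{TP}-\mathrm{FP}$ test points, and their expected number is at least $k/4$.

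Let $Z$ be the number of cells in $S\cap\widehat S$, and let $T_i$ be the number of test points in cell $i$. Then
$$E\sum_{i\in S}T_i^2\le\frac{4k^2}{V}+2k\le\frac{6k^2}{V}.$$
The Cauchy–Schwarz inequality gives $k^2/16\le EZ\cdot6k^2/V$, that is, $EZ\ge V/96$.

Now draw $S$ uniformly at random. If the data followed $\mathbb Q$ independently of $S$, then $Z$ would be hypergeometric with mean $V\theta$. For $t=\log(1/\theta)$ we would have $Ee^{tZ}\le e^V$. The Donsker–Varadhan inequality and (10) therefore give
$$\frac V{96}\log\frac1\theta\le\frac k{c_q\kappa}+V .$$
Since $\theta\le\pi=k/n$, part (i) follows.

*Part (ii).* Let $\mathcal E=\{|R_0|=b,\ |R|>b\}$. Under $\mathbb Q$ there are exactly $b$ novelties. In the exact cases $N_1\le q$, so $R_0$ contains the outlier when $b=1$. We claim that
$$\mathrm{FDP}(R)-\mathrm{FDP}(R_0)\ge\tfrac12\mathbf 1_{\mathcal E}.$$
For $b=0$, each FDP is the indicator of a nonempty output. For $b=1$, we have $\mathrm{FDP}(R)\ge1-1/|R|$ and $\mathrm{FDP}(R_0)=1-1/|R_0|$. In both cases the claim follows from $|R|\ge|R_0|$.

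By exactness, $R_0$ has FDR $q(1-b/n)$. Taking expectations gives $\mathbb Q(\mathcal E)\le2(\delta+qb/n)$.

Also $\mathbb Q(|R_0|>b)\le2q$, because $\mathrm{FDP}(R_0)\ge1/2$ on that event. The scores have the same law under $\mathbb P_S$ as under $\mathbb Q$, so $\mathbb P_S(|R_0|>b)\le2q\le1/4$. Success implies $|R|\ge k/2>b$. Hence $\mathbb P_S(\mathcal E)\ge1/4$. By the data processing inequality,
$$\mathrm{KL}(\mathbb P_S\|\mathbb Q)\ge\mathbb P_S(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}-\log2\ge\frac14\log\frac1{\delta+qb/n}-1 .$$
Together with (10), this proves (ii). ■
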